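# Deterministic Smoothing for ℓ₁ Certified Robustness with Logarithmically Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing turns an arbitrary classifier into a Lipschitz one, but the smoothed function can usually only be estimated. For the $\ell_1$ threat model, Levine and Feizi (2021) gave a $1/(2\lambda)$-Lipschitz smoothing that is computed exactly from $2\lambda q$ evaluations of the base classifier, provided that every feature is a multiple of $1/q$. We remove both the quantization assumption and the dependence on $q$. Our method, **Sparse SSN**, fixes a public seed once and is deterministic afterwards. For every seed, its output is $1/(2\lambda)$-Lipschitz on all of $[0,1]^d$. It is computed exactly, in polynomial time, from $O_\epsilon(\log d)$ evaluations. At each input, with high probability over the seed, the output is within $\epsilon$ of smoothing with splitting noise after a small dither. The seed therefore affects the size of a certificate but never its validity. Without the dither, we show that $\Omega(d)$ evaluations can be necessary. We also give an exact version of the larger, box-constrained certificate of Voráček and Hein (2023).

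## 1 Introduction and Related Works

A robustness certificate for an input $x$ is a radius within which no perturbation changes the prediction. If every class score is $c$-Lipschitz and the top score leads by $\gamma$, then $\gamma/(2c)$ is such a radius. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) obtains Lipschitz scores from any base classifier by averaging over noise. For the $\ell_1$ norm, the standard choice is uniform noise (Lee et al., 2019; Yang et al., 2020). The average is estimated by sampling, so a reported certificate may be false.

Levine and Feizi (2021) introduced Smoothing with Splitting Noise (SSN) and its deterministic version, DSSN, whose certificates are never false. The cost of DSSN is $2\lambda q$ evaluations, where $1/q$ is the spacing of the feature values. This doubles with each additional bit of precision and gives no bound for real-valued features. One can handle real inputs by interpolating DSSN over the simplices of a grid, but that multiplies the cost by up to $d+1$.

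We show that neither cost is needed. Our contributions are as follows:

- We obtain the Lipschitz constant of DSSN on **unquantized** data, with certainty, from $\mathrm{poly}(1/\epsilon)\log d$ evaluations (Theorem 2).
- With the same evaluations, we obtain exact certificates that are larger than the Lipschitz certificate by a factor approaching $2\ln 2\approx1.39$ at large noise levels and margins (Theorem 3).
- Our method dithers the noise, and it may give up its margin at a small fraction of inputs. We prove lower bounds that account for both relaxations (Propositions 1 and 2).

### 1.1 Prior Works on Deterministic Smoothing

To our knowledge, no earlier method achieves exact $\ell_1$ Lipschitz smoothing of arbitrary classifiers on real inputs with $o(d)$ evaluations. The closest works are these:

- **Successors of DSSN.** Levine and Feizi (2022) treat $\ell_p$ for $p<1$, and their derandomization again needs quantized data. Voráček and Hein (2023) enlarge $\ell_1$ certificates by using the constraint $x'\in[0,1]^d$, with class probabilities estimated by sampling.
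- **Restricted base classifiers.** Horváth et al. (2022) compute the smoothed function exactly for ensembles of decision stumps.
- **Randomness that is fixed once.** Głuch and Urbanke (2020) make black-box classifiers robust using padded random partitions of Euclidean space. Local Lipschitz filters (Jha and Raskhodnikova, 2013; Lange et al., 2023) give query access to a Lipschitz correction of a function on a grid. Their number of lookups is at least a power of $d$, even for bounded range.

We also borrow several techniques. Coupling samples through a Poisson process follows Maddison (2016) and Li and El Gamal (2018). Merging weighted particles along a tree follows Lindsten et al. (2017). Our use of a very light-tailed density is in the spirit of Dagan and Kur (2022). Our damping factor discretizes the envelope of McShane (1934) on a sparse net of the kind used by Maurey (see Pisier, 1981), and its role resembles that of smooth sensitivity (Nissim et al., 2007).

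## 2 Notation

A base classifier score is a measurable function $f:[0,1]^d\to[0,1]$. Lipschitz constants always refer to the $\ell_1$ norm. We write $\delta=x'-x$, $y_+=\max(y,0)$ and $[y]=\min(1,y_+)$, applied coordinatewise to vectors. An empty maximum is $0$, and so is the $m$-th largest of fewer than $m$ numbers.

The letter $C$ denotes absolute constants. Derivatives of locally Lipschitz functions are taken along axis-parallel lines, and statements about them hold almost everywhere on each such line. Running time counts exact operations on real numbers: arithmetic, comparison, floor, $\exp$ and $\ln$.

## 3 Prior Work on Splitting Noise for ℓ₁ Robustness

Let $\mathcal S$ be any distribution of vectors $s\in[0,2\lambda]^d$ with uniform marginals. The points $s_i+2\lambda\mathbb Z$ cut the $i$-th axis into half-open *cells*. Let $\tilde x_i$ be the midpoint of the intersection of $[0,1]$ with the cell containing $x_i$.

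**Theorem 1 (Levine and Feizi, 2021).** *The function $p(x)=\mathbb E_{s\sim\mathcal S}f(\tilde x)$ is $1/(2\lambda)$-Lipschitz. If $2\lambda q$ is an integer, a discrete choice of splitting vectors gives the same constant on $\{0,1/q,\dots,1\}^d$ with an average of only $2\lambda q$ values of $f$.*

We use a slightly blurred version of this noise. Let $S(y)=1/(1+e^{-y})$, and let $\xi$ have independent logistic coordinates with distribution function $S(y/(\epsilon\lambda))$. Define

$$p_\epsilon(x)=\mathbb E_\xi\,p([x+\xi]).$$

The dither $\xi$ raises the variance of each cell centre from $\lambda^2/3$ to $(1+\pi^2\epsilon^2)\lambda^2/3$. We do not claim that $p_\epsilon$ is close to $p$ for every $f$. The base classifier should be trained on the dithered noise.

## 4 Our Proposed Method

**Theorem 2.** *Let $\lambda>0$, let $\epsilon,\beta\in(0,1/2)$, and let $\mathcal S$ be as above. There are a random seed and a deterministic algorithm which, given the seed and $x\in[0,1]^d$, outputs at most*

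$$N=\mathrm{poly}(1/\epsilon)\,\log(d/\beta)$$

*points $y_j$, with weights $\omega_j\ge0$ of sum at most $1$. The function $\hat p(x)=\sum_j\omega_jf(y_j)$ has the following properties.*

*(a) For **every** seed and every $f$, the function $\hat p$ is $1/(2\lambda)$-Lipschitz on $[0,1]^d$.*

*(b) For every $f$ and $x$, we have $|\hat p(x)-p_\epsilon(x)|\le\epsilon$ with probability at least $1-\beta$ over the seed.*

*(c) The seed consists of $N$ draws from $\mathcal S$ and $(d/\beta)^{\mathrm{poly}(1/\epsilon)}$ uniform real numbers. The running time is $(d/\beta)^{\mathrm{poly}(1/\epsilon)}$ for every seed and input.*

The points and weights do not depend on $f$, so all classes share the same evaluations. By (a), a margin $\gamma$ certifies the radius $\lambda\gamma$, as in DSSN, even against an attacker who knows the seed. Part (b) is used only at the clean input, to show that the margin is large.

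The construction has two steps. First, the seed specifies an exponentially large pool of noisy samples. At a typical input only a few of them have a nonzero vote, and these can be listed efficiently. Their weighted average has nearly the right slope at typical inputs, but not everywhere. Second, we multiply this average by a slowly varying factor that vanishes wherever the slope is too large. We give the construction here and prove Theorem 2 in Appendix A.

### 4.1 Sparse Sampling of Splitting Noise

**Normalization.** Let $z$ be the vector of centres of the cells containing $x+\xi$. Then $[z_i]$ and $[x_i+\xi_i]$ lie in the same cell: both stay in the original cell if it meets $[0,1]$, and otherwise they coincide. Since $z$ also determines the grid, it determines the input given to $f$. We write the resulting value as $f(z)$. Thus $p_\epsilon(x)=\mathbb Ef(z)$, which makes sense for all $x\in\mathbb R^d$.

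Rescale so that $2\lambda=1$, and put $K=2/\epsilon$. Given $s$, the centre $z_i$ is chosen with probability $\nu(x_i-z_i)$, where

$$\nu(y)=S\big(K(y+\tfrac12)\big)-S\big(K(y-\tfrac12)\big)=(1-e^{-K})\,S\big(K(\tfrac12+y)\big)\,S\big(K(\tfrac12-y)\big).$$

Since $s_i$ is uniform, $x_i-z_i$ has density $\nu$. This density is even and unimodal. The product formula shows that $g=(\ln\nu)'$ satisfies

$$|g|\le K,\quad|g'|\le K^2,\quad|g''|\le K^3,\qquad\int(\pm g)_+\,\nu=\nu(0)\le1.\tag{1}$$

**Parameters.** Let $r_0\ge1$ be the absolute constant fixed in Lemma 2, and let $r_1=r_0+4$. Set

$$\eta=1/\lceil C_0/\epsilon\rceil,\qquad h=\max\big(\lceil\log_2(d/\beta)\rceil,\ \eta^{-200}\big),\qquad N=\eta^{-30}h,$$

$$\alpha=\eta^3,\quad\tau=\eta^{10},\quad R=\eta^{-7},\quad L=\frac{10r_1h}{\ln h},\quad M_0=e^{11r_1h},\quad M=\lceil e^{34r_1h}\rceil.$$

The absolute constant $C_0$ is chosen last. We may therefore assume that $h$ is large and that $CK\le1/\eta\le h^{0.005}$ for each constant $C$ below. We add dummy coordinates, with independent uniform splits, so that $d=2^h$.

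**Atoms.** We build $N$ independent copies of a complete binary tree whose leaves are the coordinates. Each tree draws its own $s\sim\mathcal S$. Each node carries *atoms* $a$, with a label $z_a$ that does not depend on $x$ and a weight $w_a(x)>0$.

The atoms of leaf $i$ are the centres $z\in s_i+\frac12+\mathbb Z$, with weights $\nu(x_i-z)$.

At an inner node, each pair $(a',a'')$ of atoms of the two children has its own unit-rate Poisson process. The $k$-th arrival, at time $T_a$, defines an atom $a=(a',a'',k)$ with label $(z_{a'},z_{a''})$. Let $\psi$ be the probability density proportional to $\exp(-\cosh(c/L))$. The *cost* and weight of $a$ are

$$c_a(x)=\ln\frac{T_a}{M_0\,w_{a'}(x)\,w_{a''}(x)},\qquad w_a(x)=\frac{e^{-c_a(x)}\,\psi(c_a(x))}{M_0}.$$

The algorithm uses only indices $k\le M$. We call the family with all indices *untruncated*.

For a leaf $i$ below $a$, let $P(a,i)$ be the set of inner atoms on the path from $a$ down to $i$. Define

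$$r_a=\frac1h\max_i\Big(|x_i-z_{a,i}|+\sum_{b\in P(a,i)}\cosh\frac{c_b}L\Big),\qquad G_{a,i}=\prod_{b\in P(a,i)}\Big(1+\frac1L\sinh\frac{c_b}L\Big).$$

The first quantity measures how atypical $a$ is, and satisfies $r_a\ge r_{a'},r_{a''}$. The second is the factor by which the tree distorts the sensitivity to $x_i$. On a bounded set of inputs, only finitely many atoms ever have $r_a\le r_1$.

**Votes.** Each root atom has an independent uniform variable $U_a\in(0,1)$ and a *score* $t_a(x)=\ln(\alpha w_a(x)/U_a)$. Fix a nondecreasing, piecewise polynomial $C^3$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\mu=\int\theta(t)e^{-t}dt=\int\theta'(t)e^{-t}dt\in[1/e,1],\qquad Z=\alpha\mu N.$$

The *vote* and the *lead* of a root atom are

$$v_a=[r_0+1-r_a]\,\theta(t_a),\qquad\ell_a=\big(v_a-\max_{b\ne a}v_b\big)_+,$$

where $b$ ranges over the root atoms of the same tree. At most one atom per tree has a positive lead. Define

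$$F(x)=\frac1Z\sum_{j=1}^NF_j(x),\qquad F_j(x)=\sum_{a\text{ at the root of tree }j}\ell_a(x)f(z_a).$$

### 4.2 Enforcing the Lipschitz Constant

Let

$$\dot v_{a,i}=[r_0+1-r_a]\,\theta'(t_a)\,g(x_i-z_{a,i}),\qquad\bar v_a=[r_0+2-r_a]\,\theta(t_a+1).$$

Note that $\bar v_a=1$ whenever $v_a>0$. The following $2d+1$ *monitors* track the total weight and the slopes of $F$:

$$H_0=\frac1Z\sum_j\max_av_a,\qquad H_{i,\pm}=\frac1Z\sum_j\Big(\max_a(\pm\dot v_{a,i})_++\eta^{-1}\max_{a\ne b}\bar v_a\bar v_b\Big).$$

The maxima run over the root atoms of tree $j$. At a fixed input, each monitor is an average of $N$ independent terms in $[0,\eta^{-5}]$, and so is $F$.

We define three *alarms*. The first detects overcrowded nodes. Let $A_1(x)$ be the maximum, over all nodes of all trees, of the $M$-th largest value of $[r_1-r_a(x)]$ at that node.

The second detects a coordinate that is distorted in many trees. Let $A_2(x)$ be the maximum over $i$ of the $\lceil\sqrt h\rceil$-th largest, among the $N$ trees, of

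$$\max_{a\text{ at the root}}\ \min\Big\{[r_0+3-r_a],\ [2+h^{-0.3}t_a],\ \big[h^{0.1}|G_{a,i}-1|-1\big]\Big\}.$$

Put $A=\max(A_1,A_2)$. The third alarm detects a large monitor near $x$:

$$B(x)=\max_{H}\ \max_{u\in\tau\mathbb Z^d}\Big\{\frac{H(x+u)-1-2\eta}{\eta}-\eta\|u\|_1\Big\}.$$

Since $0\le H\le\eta^{-5}$, the maximum is attained in $\mathcal N=\{u\in\tau\mathbb Z^d:\|u\|_1\le R\}$, and

$$|\mathcal N|\le(2d+1)^{R/\tau}\le\exp(\eta^{-17}h).$$

A maximum over all $u\in\mathbb R^d$ would be $\eta$-Lipschitz, but it is not clear how to compute it. The main observation is that the maximum over this polynomial-size set is still $2\eta$-Lipschitz where we need it (Lemma 5).

The output of **Sparse SSN** is

$$\hat p(x)=\frac{\chi(x)F(x)}{1+7\eta},\qquad\chi=\big[1-\max(2A,B)\big].$$

### 4.3 Relationship to Box-Constrained Certificates

With independent splits, the overlap of the noise distributions at $x$ and $x'$ is a product over coordinates. Voráček and Hein (2023) combined this product form with $|\delta_i|\le1$ to enlarge randomized certificates. Sparse SSN admits the same bound with no risk of a false certificate.

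**Theorem 3.** *In Theorem 2, suppose that the coordinates of $s$ are independent. There is a deterministic test of the seed and $x$ that makes no calls to $f$ and obeys the same time bound. At each $x$ it passes with probability at least $1-\beta$. Whenever it passes, for all $f$ and all $x'$ with $\|\delta\|_1\le2\lambda$,*

$$|\hat p(x')-\hat p(x)|\le1-\prod_{i}\Big(1-\frac{|\delta_i|}{2\lambda}\Big)+\epsilon.$$

For $\lambda>1/2$, the product is at least $(1-1/(2\lambda))^{\|\delta\|_1}$, by concavity of the logarithm. A margin $\gamma>2\epsilon$ therefore certifies every perturbation with

$$\|\delta\|_1<\frac{\ln(1-\gamma/2+\epsilon)}{\ln(1-1/(2\lambda))}.$$

For large $\lambda$, small $\epsilon$ and $\gamma$ near $1$, this is close to $2\lambda\ln2$, whereas Theorem 1 gives at most $\lambda$. If the test fails, the radius $\lambda\gamma$ remains valid.

### 4.4 Can the Relaxations Be Removed?

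An *$N$-point scheme* assigns to each input $x$ a measure $\omega_x$ of mass at most $1$ on at most $N$ points, in such a way that $\hat p(x)=\sum_y\omega_x(y)f(y)$ is $1/(2\lambda)$-Lipschitz for every $f$. Both DSSN and Sparse SSN are of this form.

First, Theorem 2 is false with $p$ in place of $p_\epsilon$.

**Proposition 1.** *Let $\lambda=1/2$ and let the splits be independent. If a random $N$-point scheme on $[0,1]^d$ satisfies $|\mathbb E\hat p(x)-p(x)|\le1/4$ for all $f$ and $x$, then $N\ge d/128$.*

*Proof.* Put $\kappa=1/(8N)$ and suppose that $d\kappa>16$. An SSN output $y$ determines the splits and the box that contained the input. For $x$ in this box, call $i$ *critical* if moving $x_i$ by $\kappa$ towards the split leaves the box but stays in $[0,1]$. Call $(x,y)$ *good* if $x$ is in the box and at least $d\kappa/2$ coordinates are critical.

For uniform $x$ and $y=\tilde x$, coordinates are critical independently, each with probability $2\kappa(1-\kappa)\ge\kappa$. By Chebyshev's inequality, the pair is good with probability at least $3/4$. For each $x$, apply the hypothesis to the indicator of the good $y$. Averaged over $x$ and the seed, the scheme gives mass at least $1/2$ to good pairs. At least $1/4$ comes from good pairs with $\omega_x(y)\ge1/(4N)$.

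Move such a pair along a critical coordinate to $(x',y)$. Since $x\mapsto\omega_x(y)$ is $1$-Lipschitz, at least half of the weight remains. The pair $(x',y)$ determines the move, because exactly one coordinate of $x'$ lies outside the box. For fixed $y$ and $i$ the move is a translation, so it preserves volume. The average total mass is therefore at least $\frac14\cdot\frac12\cdot\frac{d\kappa}2>1$, a contradiction. ∎

Second, a scheme whose samples stay near the input cannot have both few points and nearly full mass everywhere. Related Sperner-type arguments for rounding appear in Vander Woude et al. (2022).

**Proposition 2.** *Consider an $N$-point scheme on $\{0,1/q,\dots,1\}^d$. Suppose that every $\omega_x$ has mass at least $1-\epsilon$ and is supported on points with $\|y-x\|_\infty<1/2$. Then*

$$N\ge(1-\epsilon)\,\frac{(d+1)\,2\lambda q}{d+2\lambda q}.$$

*Proof.* We use the cubical Sperner lemma of Kuhn (1960). Suppose each grid point has a label in $\{0,1\}^d$ whose $i$-th bit equals $x_i$ whenever $x_i\in\{0,1\}$. The lemma gives grid points $x^0,\dots,x^d$, consecutive ones differing by $1/q$ in one coordinate, whose labels have pairwise different numbers of leading zeros.

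Label $x$ by rounding the heaviest point of $\omega_x$ to $\{0,1\}^d$. Along the resulting path, $d+1$ distinct points each reach weight at least $(1-\epsilon)/N$. Applying the Lipschitz condition to indicator functions gives

$$\frac{(1-\epsilon)(d+1)}N\le\sum_y\max_k\omega_{x^k}(y)\le1+\sum_{k=1}^d\sum_y\big(\omega_{x^k}(y)-\omega_{x^{k-1}}(y)\big)_+\le1+\frac d{2\lambda q}.\qquad∎$$

In particular, for $\lambda<1/2$ and $d\ge(2\lambda q)^2$, the count $2\lambda q$ of DSSN is exactly optimal among such schemes with full mass.

## 5 Comparison of Guarantees

| Method | Inputs | Evaluations | Certificate can be false | Product bound |
|---|---|---|---|---|
| DSSN | quantized | $2\lambda q$ | no | no |
| Voráček and Hein | real | Monte Carlo | yes | yes |
| **Sparse SSN** (dithered) | real | $O_\epsilon(\log(d/\beta))$ | no | up to $\epsilon$ |

The improvement in evaluations is asymptotic. It applies when features are real-valued or $\lambda q$ is much larger than $\log d$. The powers of $1/\epsilon$ in our proof are far too large for practical use, and we report no experiments. On 8-bit images, DSSN remains the cheaper method.

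## 6 Conclusion

Exact $\ell_1$ smoothing with the Lipschitz constant $1/(2\lambda)$ does not require quantized data. After an arbitrarily small fixed dither, logarithmically many evaluations of the base classifier suffice. We leave open whether the factor $\log d$ is necessary and whether the dependence on $\epsilon$ can be made practical.

## Appendix A: Proofs

We keep the normalization $2\lambda=1$ and $d=2^h$. We first take the Poisson processes and the variables $U_a$ to be fully independent. The proof of Theorem 2(c) replaces them by a finite seed.

### A.1 Properties of the Trees

**Lemma 1.** *For every seed, if leaf $i$ lies below $a$, then $\partial_i\ln w_a=G_{a,i}\,g(x_i-z_{a,i})$. Wherever $r_a\le r_1$, for every coordinate $l$,*

$$|G_{a,i}|\le h^{0.1},\qquad|\partial_lG_{a,i}|\le h^{-0.7},\qquad|\partial_lr_a|\le h^{-0.8}.$$

*Proof.* Up to an additive constant, $\ln w_a=-c_a-\cosh(c_a/L)$. If $i$ lies below the child $a'$, then $\partial_ic_a=-\partial_i\ln w_{a'}$. The identity follows by induction.

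If $r_a\le r_1$, every subproduct of $G_{a,i}$ has absolute value at most $\exp(r_1h/L)=h^{0.1}$. The same holds for all atoms from which $a$ is built. Hence $|\partial_lc_b|\le Kh^{0.1}$ for every $b\in P(a,i)$. Therefore

$$|\partial_lG_{a,i}|\le\frac{r_1h}{L^2}Kh^{0.2}\le h^{-0.7},\qquad|\partial_lr_a|\le\frac1h\Big(1+\frac{r_1h}LKh^{0.1}\Big)\le h^{-0.8}.\qquad∎$$

Fix $x$. Let $\mathbf c_a$ list the costs of $a$ and of the inner atoms from which it is built. Then $r_a$ and $G_{a,i}$ are functions of $(z_a,\mathbf c_a)$. Let $\mathbb P^*$ be the law of $(z,\mathbf c)$ under which $z$ is the vector of centres of the cells containing $x+\xi$, and the costs are independent of $z$ and of each other, each with density $\psi$.

**Lemma 2.** *For an absolute constant $r_0$, the following hold in one untruncated tree at a fixed $x$.*

1. *If $\Phi\ge0$ vanishes for $t<-h$, then, summing over root atoms,*
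$$\mathbb E\sum_a\Phi(t_a,z_a,\mathbf c_a)=\alpha\int e^{-t}\,\mathbb E^*\Phi(t,z,\mathbf c)\,dt.$$
2. *The expected number of ordered pairs of distinct root atoms with both scores above $-1$ is at most $C\alpha^2$.*
3. *We have $\mathbb P^*[r>r_0]\le e^{-h}$ and, for each $i$, $\mathbb P^*[|G_i-1|>h^{-0.1}]\le\exp(-h^{0.6})$.*
4. *With probability at least $1-e^{-2h}$, every node has fewer than $M$ atoms with $r_a\le r_1$, and all of them survive the truncation.*

*Proof.* We have $\sup_c\{-c-\cosh(c/L)\}\le L\ln(2L)\le10r_1h$, and the normalizing factor of $\psi$ is at most $1$. So every inner atom has $w_a\le e^{-h}$.

(1) Condition on $s$. The substitution $T=M_0w_{a'}w_{a''}e^c$ gives $w_a\,dT=w_{a'}w_{a''}\psi(c)\,dc$. Apply Campbell's formula at each node, using the independence of its two subtrees. By induction, the mean of the measure that puts mass $w_a$ at $(z_a,\mathbf c_a)$ is the product of the laws $\nu(x_i-\cdot)$ at the leaves and $\psi$ at the inner nodes. At the root, averaging over $s$ gives $\mathbb P^*$. Finally, given the weights, $\Pr[t_a>t]=\alpha w_ae^{-t}$ for $t\ge-h$.

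(2) Condition on $s$. Let $W$ be the total weight at a node, and $W',W''$ the totals at its children. We have $\mathbb EW=1$, and $W=1$ at a leaf. The variance formula for Poisson sums gives

$$\mathbb E[W^2\mid\text{children}]\le(W'W'')^2+e^{-h}W'W''.$$

Let $m_k\ge1$ be the largest second moment at height $k$. Then $m_{k+1}+e^{-h}\le(m_k+e^{-h})^2$, so $m_h\le(1+e^{-h})^{2^h}\le e$. Given the weights, the expected number of pairs is at most $(e\alpha W)^2$.

(3) The variables $\exp(\frac12\cosh(c/L))$ and $\exp(\frac12|x_i-z_i|)$ have means bounded by an absolute constant. Markov's inequality and a union bound over the leaves give $\mathbb P^*[r>r_0]\le2^hC^{h+1}e^{-r_0h/2}$. We fix $r_0$ so that this is at most $e^{-h}$.

The $h$ variables $Y_b=\sinh(c_b/L)$ on one path are independent, symmetric and subexponential with an absolute constant. By Bernstein's inequality, a union bound and the preceding estimate, outside probability $Ch\exp(-h^{0.7}/C)\le\exp(-h^{0.6})$ we have

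$$\Big|\sum_bY_b\Big|\le h^{0.85},\qquad\max_b|Y_b|\le h^{0.7},\qquad\sum_b|Y_b|\le r_0h.$$

In that case $|\ln G_i|\le h^{0.85}/L+r_0h^{1.7}/L^2\le h^{-0.1}/2$, so $|G_i-1|\le h^{-0.1}$.

(4) A leaf has at most $2r_1h+1<M$ such atoms. An inner atom with $r_a\le r_1$ has $c_a\le L\ln(2r_1h)\le20r_1h$. The expected number of atoms at a node that satisfy this cost bound is $M_0e^{20r_1h}=e^{31r_1h}$. By Markov's inequality, every node has fewer than $M$ of them, except with probability $2^he^{-3r_1h}\le e^{-2h}$. For a fixed pair of children, costs increase with the index $k$. So every atom with $r_a\le r_1$, and every atom from which it is built, has index below $M$. ∎

Truncation only removes atoms. Upper bounds obtained from parts 1 and 2 therefore hold for the truncated trees as well.

### A.2 Properties of the Alarms

Call a root atom *active* at $x$ if $r_a\le r_0+2$ and $t_a\ge-1$. If it is not active, then $v_a$, $\dot v_{a,i}$ and $\bar v_a$ vanish near $x$. Let $\Delta_{j,i}(x)$ be the maximum of $|G_{a,i}-1|$ over the active atoms of tree $j$.

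**Lemma 3.** *For every seed, $A$ is $h^{-0.1}$-Lipschitz. If $A(x)<1$, then $\frac1N\sum_j\Delta_{j,i}(x)^2\le h^{-0.1}$ for every $i$.*

*Proof.* Each atom's term in $A_1$ or $A_2$ vanishes where $r_a\ge r_1$. Elsewhere, by Lemma 1, its partial derivatives are bounded by $\max(h^{-0.8},Kh^{-0.2},h^{-0.6})\le h^{-0.1}$. Maxima and order statistics preserve Lipschitz constants.

If $A_2(x)<1$, at most $\sqrt h$ trees have $\Delta_{j,i}\ge2h^{-0.1}$. Every tree has $\Delta_{j,i}\le2h^{0.1}$. Since $N\ge h$, the average of the squares is at most $4h^{-0.2}+4h^{-0.3}\le h^{-0.1}$. ∎

Since $R+1\le h^{0.1}/4$, it follows that

$$A(x)<3/4\quad\Longrightarrow\quad A(y)<1\ \text{ whenever }\|y-x\|_1\le R+1.\tag{2}$$

A *selection* is a function $Q=\frac1Z\sum_j(\phi_j+\eta^{-1}\bar\phi_j)$. Here $\phi_j$ is a constant, $v_a$ or $\pm\dot v_{a,i}$, and $\bar\phi_j$ is $0$ or $\bar v_b\bar v_{b'}$, for fixed root atoms $a,b,b'$ of tree $j$. Each monitor is a pointwise maximum of selections.

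**Lemma 4.** *On an axis-parallel segment of length at most $2\tau$ contained in $\{A<1\}$, the derivative of any selection stays in an interval of length $\eta^2$.*

*Proof.* Write $\partial=\partial_l$ for the derivative along the segment. Each nonconstant $\phi_j$ or $\bar\phi_j$ has the form $\kappa\phi$. The factor $\kappa$ is a product of at most two clipped functions of the values $r_a$, and the remaining factor $\phi$ is $C^2$. We have $|\partial\kappa|\le2h^{-0.8}$ and $|\phi|\le CK$. So the terms $\phi\,\partial\kappa$ contribute at most $\eta^{-5}h^{-0.8}\le\eta^2/4$ to $|\partial Q|$.

Let $Q_1$ be the contribution of the terms $\kappa\,\partial\phi$ to $\partial Q$. It is Lipschitz on the segment. Such a term vanishes near any point where one of its atoms is inactive. For active atoms, Lemma 1 gives

$$|\partial t_a|\le K(1+\Delta_{j,l}),\qquad|\partial^2t_a|\le2K^2(1+\Delta_{j,l}).$$

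Together with (1), this yields $|\partial(\kappa\,\partial\phi)|\le CK^3(1+\Delta_{j,l})^2$. By Lemma 3, $|\partial Q_1|\le C\eta^{-4}K^3\le\eta^{-7}$. So $Q_1$ varies by at most $2\tau\eta^{-7}\le\eta^2/2$ on the segment. ∎

**Lemma 5.** *For every seed, $\chi$ is $2\eta$-Lipschitz. Where $\chi>0$, we have $A<1/2$, and every monitor is at most $1+3\eta$.*

*Proof.* The second claim follows by taking $u=0$ in the definition of $B$.

Suppose $A(x)<3/4$. Let $(H,u)$ attain $B(x)$, and put $y=x+u$. Choose a selection $Q\le H$ with $Q(y)=H(y)$. Let $\mathbf e$ be a coordinate vector of either sign. Comparing $u$ with the lattice point $u-\tau\mathbf e$ gives

$$Q(y-\tau\mathbf e)\le H(y-\tau\mathbf e)\le Q(y)+\eta^2\tau.$$

So the mean slope of $Q$ from $y-\tau\mathbf e$ to $y$ is at least $-\eta^2$. By (2) and Lemma 4, its slope from $y$ to $y+\tau\mathbf e$ is at least $-2\eta^2$. Using the same $H$ and $u$ at the moved point, we obtain

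$$B(x+\zeta\mathbf e)\ge B(x)-2\eta\zeta\qquad(0\le\zeta\le\tau).$$

The function $B$ is locally Lipschitz, so $|\partial_iB|\le2\eta$ on $\{A<3/4\}$. Also $2A$ is $2\eta$-Lipschitz, and $\chi=0$ on $\{A>1/2\}$. These two open sets cover $\mathbb R^d$. ∎

**Lemma 6.** *For each $x$, we have $\chi(x)=1$ with probability at least $1-3e^{-h}$.*

*Proof.* By Lemma 2(4), $\Pr[A_1(x)>0]\le Ne^{-2h}\le e^{-h}$.

If $A_2(x)>0$, then for some $i$ there are $\lceil\sqrt h\rceil$ trees that each contain a root atom with $t_a>-2h^{0.3}$ and $|G_{a,i}-1|>h^{-0.1}$. By Lemma 2(1) and 2(3), and the independence of the trees, this has probability at most

$$2^h\big(N\exp(2h^{0.3}-h^{0.6})\big)^{\sqrt h}\le e^{-h}.$$

At any fixed point, Lemma 2(1), Lemma 2(2) and (1) give $\mathbb EH_0\le1$ and

$$\mathbb EH_{i,\pm}\le\nu(0)+\frac{C\alpha^2}{\eta\alpha\mu}\le1+\eta.$$

By Hoeffding's inequality, a monitor exceeds $1+2\eta$ at that point with probability at most $\exp(-2N\eta^{12})=\exp(-2\eta^{-18}h)$. A union bound over the $2d+1$ monitors and the points of $x+\mathcal N$ gives $\Pr[B(x)>0]\le e^{-h}$. ∎

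### A.3 Proof of Theorem 2

At most $N$ atoms have a positive lead. Their weights are $\chi\ell_a/((1+7\eta)Z)$. These sum to at most $\chi H_0/(1+7\eta)\le1$, by Lemma 5.

**(a)** By Lemma 1, every root atom of tree $j$ satisfies

$$|\partial_iv_a-\dot v_{a,i}|\le h^{-0.8}+CK\Delta_{j,i}.$$

A nonnegative function has derivative zero wherever it vanishes and is differentiable. So only an atom $a$ with a positive lead contributes to $\partial_iF_j$.

If no other vote in the tree is positive, then $\partial_iF_j=f(z_a)\,\partial_iv_a$. Otherwise $\partial_iF_j=f(z_a)(\partial_iv_a-\partial_iv_b)$ for a runner-up $b$. In that case $\bar v_a\bar v_b=1$ and $|\dot v_{b,i}|\le1/\eta$. In both cases, since $0\le f\le1$,

$$\pm\partial_iF_j\le\max_a(\pm\dot v_{a,i})_++\eta^{-1}\max_{a\ne b}\bar v_a\bar v_b+2h^{-0.8}+\eta^{-1}\Delta_{j,i}.$$

Where $\chi>0$, Lemma 3 gives $\frac1N\sum_j\Delta_{j,i}\le h^{-0.05}\le\eta^{10}$. Summing over the trees gives $\pm\partial_iF\le H_{i,\pm}+\eta\le1+4\eta$. We also have $F\le H_0\le1+3\eta$ there. By Lemma 5,

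$$|\partial_i(\chi F)|\le2\eta(1+3\eta)+1+4\eta\le1+7\eta.$$

Where $\chi=0$, the derivative of $\chi F$ is zero. Thus $\hat p$ is $1$-Lipschitz along every axis-parallel line. Changing one coordinate at a time proves (a).

**(b)** In an untruncated tree with $n$ positive votes, $F_j$ differs from $\sum_av_af(z_a)$ by at most $n(n-1)$. By Lemma 2(1) and 2(3), the mean of that sum is within $\alpha\mu e^{-h}$ of $\alpha\mu\,p_\epsilon(x)$. By Lemma 2(4), truncation changes $F_j\in[0,1]$ with probability at most $e^{-2h}$. Using Lemma 2(2), we get

$$|\mathbb EF(x)-p_\epsilon(x)|\le e^{-h}+\frac{C\alpha^2+e^{-2h}}{\alpha\mu}\le\eta.$$

By Hoeffding's inequality and Lemma 6, outside probability $4e^{-h}\le\beta$ we have both $|F(x)-p_\epsilon(x)|\le2\eta$ and $\chi(x)=1$. Then $|\hat p(x)-p_\epsilon(x)|\le9\eta\le\epsilon$.

**(c)** At a given point, process each tree from the leaves upward. At a leaf, keep the atoms with $r_a<r_1$. At an inner node, generate the at most $M^3$ atoms formed from kept children, and keep the $M$ with the largest values of $[r_1-r_a]$. Let $\hat A_1\le A_1$ be the first alarm computed from the generated atoms only.

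We claim that every atom with $[r_1-r_a]>\hat A_1$ is generated and kept. Its children have values at least as large, so by induction they were kept. The atom is therefore generated, and its value exceeds the $M$-th largest generated value at its node. This proves the claim, and shows that each node has fewer than $M$ such atoms. Hence $\hat A_1=A_1$. If $A_1<1$, we have listed all atoms with $r_a\le r_0+3$. These determine $A_2$, the leads and the monitors. The procedure takes $e^{Ch}$ operations.

If $A_1(x)\ge1/2$ or $A_2(x)\ge1/2$, the algorithm outputs zero weights. Otherwise, (2) allows it to compute the monitors at every point of $x+\mathcal N$, and hence $\chi(x)$. The total time is $\exp(C\eta^{-17}h)=(d/\beta)^{\mathrm{poly}(1/\epsilon)}$, in terms of the original dimension.

It remains to shorten the seed. Generate each Poisson interarrival time and each $U_a$ from one uniform variable, and index these variables by distinct integers $n$ that encode their names. Let $n_0$ bound the number of variables read at one input, including by the test in Section A.4. Draw independent uniform $\zeta_0,\dots,\zeta_{n_0-1}\in[0,1)$, and let the $n$-th variable be $\sum_k\zeta_kn^k\bmod1$, with the value $0$ replaced by $1/2$.

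A nonsingular integer matrix preserves the uniform measure on the torus. Applied to Vandermonde matrices, this shows that any $n_0$ of these variables are independent and uniform. So the distribution of the computation at a fixed input is unchanged, and (b) still holds. Part (a) holds for all values of the variables. ∎

### A.4 Proof of Theorem 3

Let $a_j$ be a root atom of tree $j$ with the largest vote at $x$. Define

$$O(y)=\frac1Z\sum_j\min\big(v_{a_j}(x),v_{a_j}(y)\big),\qquad\Pi(u)=\prod_i(1-|u_i|)_+.$$

The test checks that $\chi(x)=1$ and that $O(x+u)\ge\Pi(u)-2\eta$ for all $u\in\mathcal N$.

**The test usually passes.** Fix $u\in\mathcal N$, and put

$$y=x+u,\qquad\Lambda(z)=\sum_i\ln\frac{\nu(y_i-z_i)}{\nu(x_i-z_i)}.$$

Suppose $r_a(x)\le r_0$. By Lemma 1, $r_a\le r_0+\eta^2$ on the segment from $x$ to $y$, and

$$|t_a(y)-t_a(x)-\Lambda(z_a)|\le D_a:=K\sum_i|u_i|\big(|G_{a,i}(x)-1|+Rh^{-0.7}\big).$$

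Consequently,

$$\min(v_a(x),v_a(y))\ge(1-\eta^2)\,\theta\big(t_a(x)+\min(0,\Lambda(z_a))-D_a\big).$$

Lemmas 1 and 2(3) give $\mathbb E^*[D\,\mathbf 1_{r\le r_0}]\le3KRh^{-0.1}\le\eta^2$. Integrating over the score with Lemma 2(1), in an untruncated tree we obtain

$$\frac1{\alpha\mu}\,\mathbb E\sum_a\min(v_a(x),v_a(y))\ge\mathbb E^*\min(1,e^\Lambda)-3\eta^2.$$

With independent splits, $z$ has density $\prod_i\nu(x_i-z_i)$. By (1), shifting $\nu$ by $u_i$ changes it by at most $|u_i|$ in total variation. Hence

$$\mathbb E^*\min(1,e^\Lambda)\ge\prod_i\int\min\big(\nu(x_i-z_i),\nu(y_i-z_i)\big)\,dz_i\ge\Pi(u).$$

As in part (b), keeping only $a_j$ and truncating lose at most $(C\alpha^2+e^{-2h})/(\alpha\mu)$. So $\mathbb EO(y)\ge\Pi(u)-\eta$. By Hoeffding's inequality, a union bound over $\mathcal N$ and Lemma 6, the test fails with probability at most $4e^{-h}\le\beta$.

**Passing implies the bound.** Fix any seed for which the test passes, and let $\|\delta\|_1\le1$. Put

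$$V(u)=O(x+u)-\Pi(u)+\eta\|u\|_1.$$

Since $0\le O\le H_0(x)\le1+2\eta$, we have $V(\delta)\le1+3\eta$. We will round the coordinates of $\delta$ to $\tau\mathbb Z$ one at a time, increasing $V$ by at most $\eta^2|\delta_i|$ at step $i$. This keeps $V\le2$, which forces the current vector to have norm at most $3/\eta\le R$. By (2), Lemma 4 is then available at every step.

At step $i$, choose a selection $Q\ge O$ that equals $O$ at the current point. Let $V_Q\ge V$ be obtained by replacing $O$ with $Q$. Because $1/\tau$ is an integer, both $\Pi$ and the norm are affine in coordinate $i$ on the mesh interval containing $\delta_i$. So the slope of $V_Q$ varies by at most $\eta^2$ on this interval.

If moving to the endpoint farther from $0$ does not increase $V_Q$, move there. Otherwise the slope in that direction has positive mean, so it is at least $-\eta^2$ throughout the interval. Moving to the other endpoint then increases $V_Q$ by at most $\eta^2|\delta_i|$. This completes the step.

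The process ends at some $u\in\mathcal N$, where the test gives $V(u)\ge-2\eta$. It follows that

$$O(x')\ge\Pi(\delta)-4\eta.$$

By Lemma 5, $\chi(x')\ge1-2\eta>0$. The bound on the monitors then gives $\frac1Z\sum_j\max_{a\ne b}\bar v_a\bar v_b\le2\eta$ at both $x$ and $x'$. At any point we have $\ell_{a_j}\ge v_{a_j}-\max_{a\ne b}\bar v_a\bar v_b$. The output weights $\omega_a$ at the two points therefore satisfy

$$\sum_a\min\big(\omega_a(x),\omega_a(x')\big)\ge\frac{1-2\eta}{1+7\eta}\big(\Pi(\delta)-8\eta\big)_+\ge\Pi(\delta)-17\eta.$$

Both sets of weights sum to at most $1$, and $0\le f\le1$. Hence

$$|\hat p(x')-\hat p(x)|\le1-\Pi(\delta)+17\eta\le1-\Pi(\delta)+\epsilon.\qquad∎$$
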